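# The Complexity of Adaptive Influence Maximization: Myopic versus Full-Adoption Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to approach the optimal adaptive policy for influence maximization in the independent cascade model, on directed graphs where any $k$ nodes may be seeded. With *myopic feedback*, for every fixed $\varepsilon>0$, the adaptive optimum can be approximated within $1-\varepsilon$ in alternating polynomial time with only $O(\varepsilon^{-4}\log n)$ alternations. An oracle of this power also suffices to run a $(1-\varepsilon)$-optimal policy. With *full-adoption feedback*, approximation within $1-1/e+\varepsilon$ is PSPACE-hard, even on unweighted acyclic graphs. This is tight, since adaptive greedy attains $1-1/e$. It follows that polynomial-size policies cannot improve on that ratio, even after unlimited preprocessing, unless $\mathrm{PSPACE}=\mathrm{MA}$. The two feedback models thus have different complexity unless PSPACE collapses to logarithmically many alternations, and the adaptive submodular model is the harder one.

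## 1 Introduction

In influence maximization one chooses $k$ seeds in a network so that a random cascade reaches as many nodes as possible [18]. In the adaptive version the seeds are chosen sequentially. Under *full-adoption feedback* the policy sees the whole cascade of each seed. Under *myopic feedback* it sees only the first step.

Full adoption is usually regarded as the well-behaved case. In the independent cascade (IC) model it is adaptive submodular, so adaptive greedy is a $(1-1/e)$-approximation [16]. Myopic feedback lacks this property, and Peng and Chen [22] needed new arguments to obtain any constant ratio. They asked whether other adaptive algorithms can do much better than greedy.

The known obstacle to beating $1-1/e$ is the NP-hardness of maximum coverage [15, 18]. Those instances are deterministic, so they say nothing about the difficulty of using feedback. They leave open that a planner with enough offline computation could find a short, nearly optimal policy. They also cannot distinguish the two feedback models.

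We give two results that do distinguish them.

- **Myopic feedback (Theorem 1).** A logarithmic number of reweighting steps, started from the uniformly random policy, leads to a nearly optimal policy. Each step requires only approximate counting. The edge probabilities are arbitrary. This is a complexity upper bound and not a polynomial-time algorithm.
- **Full-adoption feedback (Theorem 2).** It is PSPACE-hard to tell whether a policy can reach almost all nodes or only about a $1-1/e$ fraction. In both cases the non-adaptive and myopic optima are about $(1-1/e)n$. So it is PSPACE-hard even to decide whether observing complete cascades gives an appreciable benefit.

The difference comes from what a seed can reveal. A lucky outcome on one observed edge can be reproduced by seeding the head of that edge. Luck under myopic feedback is therefore worth only a few extra seeds. A long critical cascade can instead produce a rare, visible and valuable event although each of its nodes has small influence. Such events serve as the verifier's coins in an interactive proof.

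**Related Work.** Peng and Chen [22] place the myopic adaptivity gap between $e/(e-1)$ and $4$. D'Angelo, Poddar and Vinci [8] give the upper bound $2e/(e-1)$ and the ratio $1-1/\sqrt e$ for adaptive greedy. Chen et al. [6] compare adaptive and non-adaptive greedy. For full adoption, de Azevedo and Hennebelle [3] bound the gap between $2.618$ and $O(\log n/\log\log n)$. These works do not address complexity beyond NP.

PSPACE-hardness of approximation for stochastic problems was developed by Condon et al. [7]. Papadimitriou et al. [20] obtain it for online matching, within a constant close to one. Drucker [14] uses error-resilient interaction to build probabilistically checkable debates. A tight ratio needs soundness against a prover who respects only a small fraction of the coins and chooses the order of play. Our reduction builds on interactive proofs for PSPACE [24, 25], Feige's partition systems [15], decodable PCPs [12] and multilayered PCPs [11].

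The update behind Theorem 1 is reward-weighted regression [9]; see [5] for recent convergence results. Its analysis here is a telescoping argument of the kind used in [1], and our coupling follows Marton's method [19]. From [22] we take the ideas of cutting a path at its last seed and of hiding myopic feedback behind a sure edge.

## 2 Model and Problem Definition

**Diffusion Model.** An influence graph $G=(V,E,p)$ is a directed graph on $n\ge2$ nodes with rational edge probabilities. Each edge is live independently with its probability. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges.

**Policies.** A policy, possibly randomized, selects at most $k\le n$ distinct seeds one at a time. After selecting $u$, a myopic policy sees the states of the edges leaving $u$. A full-adoption policy sees the states of the edges leaving every node reachable from $u$. We write $\mathrm{OPT}_N\le\mathrm{OPT}_M\le\mathrm{OPT}_F$ for the best non-adaptive, myopic and full-adoption spreads.

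**Gap Problems.** For $X\in\{M,F\}$, the promise problem $\mathrm{Gap}_X(\alpha)$ takes $(G,k,\theta)$ with $\theta\ge1$. One must accept if $\mathrm{OPT}_X\ge\theta$ and reject if $\mathrm{OPT}_X\le\alpha\theta$.

Let $\Sigma_{\log}$ denote alternating polynomial time with logarithmically many alternations. Then $\mathrm{PH}\subseteq\Sigma_{\log}\subseteq\mathrm{PSPACE}$. The second inclusion is strict relative to an oracle, by the circuit lower bound for parity [17].

## 3 Upper Bound in the Myopic Feedback Model

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Under the IC model, $\mathrm{Gap}_M(1-\varepsilon)$ is decidable in alternating polynomial time with $O(\varepsilon^{-4}\log n)$ alternations. Moreover, there is a myopic policy of spread at least $(1-\varepsilon)\mathrm{OPT}_M$ that runs in randomized polynomial time with a $\Sigma_{\log}$ oracle.*

**Proof outline.** We replace the spread by an exponential reward. Reweighting quickly finds a policy with a large expected reward (Lemma 3). That expectation could come from very rare histories. We show that a real policy can imitate such histories with a few extra seeds (Lemma 2), and that the extra seeds can be removed (Lemma 1).

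A *complete history* $\psi$ is a sequence of symbols: $k$ distinct seeds, each followed by the states of its outgoing edges in a fixed order. Let $F(\psi)$ be the expected number of nodes reached, conditional on $\psi$. The lemmas are proved in Appendix A.

**Lemma 1.** *A myopic policy with budget $k'\ge k$ and spread $s$ can be converted efficiently into one with budget $k$ and spread at least $sk/k'$.*

**Lemma 2.** *Let $0<\delta\le1$. Let $P$ be the law of the complete history under a myopic policy, and let $P'$ be any law with $\mathrm{KL}(P'\|P)<\infty$. Some myopic policy with budget $k$ has spread at least*
$$
\frac1{(1+\delta)^2}\left(\mathbb E_{P'}F-\frac{16\,\mathrm{OPT}_M}{\delta^3k}\,\mathrm{KL}(P'\|P)\right).
$$
*It runs in polynomial time given the conditional law under $P'$ of each symbol.*

For a reward $R\ge1$ on complete histories, let $Z^\pi(\psi)$ be the expected reward of continuing with $\pi$ from a partial history $\psi$. Let $Z^\pi(\psi,u)$ be the same quantity when the next seed is $u$.

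**Lemma 3.** *Let $\pi_0$ choose uniformly among unselected nodes, and let*
$$
\pi_{t+1}(u\mid\psi)\ \propto\ \pi_t(u\mid\psi)\,\widetilde Z_t(\psi,u),
$$
*where $\widetilde Z_t$ is within a factor $e^{\pm\xi}$ of $Z^{\pi_t}$. For every deterministic myopic policy $\pi^*$ that selects $k$ seeds,*
$$
\max_{t<T}\ln Z^{\pi_t}(\emptyset)\ \ge\ \mathbb E_{\pi^*}\ln R-\frac{k\ln n}{T}-2k\xi .
$$

*Proof of Theorem 1.* Put
$$
\delta=\frac{\varepsilon}{10},\qquad \lambda=\frac{\delta^3k}{16\theta},\qquad \xi=\frac{\delta^4}{64},\qquad T=\left\lceil\frac{\ln n}{\xi}\right\rceil,
$$
so that $\delta\lambda\theta=4k\xi$. Let $R\ge1$ approximate $e^{\lambda F}$ within $e^{\pm\xi}$. Estimate each $Z^{\pi_t}(\emptyset)$, $t<T$, within $e^{\pm\xi}$, and let $Y$ be the logarithm of the largest estimate.

If $\mathrm{OPT}_M\ge\theta$, Lemma 3 gives $Y\ge\lambda\theta-5k\xi\ge(1-2\delta)\lambda\theta$.

Suppose $\mathrm{OPT}_M\le(1-\varepsilon)\theta$. For the law $P$ of any policy, take $P'\propto e^{\lambda F}P$. Lemma 2 gives
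$$
\ln\mathbb E_Pe^{\lambda F}=\lambda\mathbb E_{P'}F-\mathrm{KL}(P'\|P)\le(1+\delta)^2\lambda\,\mathrm{OPT}_M .
$$
Hence $Y\le(1-6\delta)\lambda\theta$, and $Y$ separates the two cases.

We use Stockmeyer's theorem [26] in its relativized form. Suppose the terms of an exponentially long sum are nonnegative rationals computable in polynomial time with an oracle $O$. Then the sum can be approximated within $1+1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^O$ oracle.

This computes $R$. It also computes $\widetilde Z_t$ from oracles for $R,\widetilde Z_0,\dots,\widetilde Z_{t-1}$, because $\pi_t(u\mid\psi)\propto\prod_{s<t}\widetilde Z_s(\psi,u)$. Round all estimates to a fixed polynomial number of bits. Each stage then uses $O(1)$ alternations, and its time is bounded by one fixed polynomial in the original instance size.

To remove the oracle, a computation path guesses its oracle answers and branches universally to verify one of them. This adds $O(1)$ alternations and a fixed polynomial amount of time per stage. The total is $O(T)$ alternations.

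For the policy, run the test for $\mathrm{Gap}_M(1/2)$ on powers of two to find $\theta$ with $\mathrm{OPT}_M\le\theta\le4\,\mathrm{OPT}_M$. Take the $\pi_t$ with the largest estimate, let $P$ be its law, and let $P^*\propto RP$. Approximate counting gives the symbol-by-symbol probabilities of a law $P'$ with $|\ln(P'/P^*)|\le\xi$. Then
$$
\begin{aligned}
\lambda\mathbb E_{P'}F-\mathrm{KL}(P'\|P)&\ge\ln Z^{\pi_t}(\emptyset)-\mathrm{KL}(P'\|P^*)-\xi\\
&\ge\lambda\,\mathrm{OPT}_M-8k\xi\ \ge\ (1-8\delta)\lambda\,\mathrm{OPT}_M .
\end{aligned}
$$
Lemma 2 yields spread at least $(1-10\delta)\mathrm{OPT}_M$. ∎

## 4 Lower Bound in the Full-Adoption Feedback Model

**Theorem 2.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time reduction maps a quantified Boolean formula $\Xi$ to an acyclic IC instance $(G,k)$ on $n$ unweighted nodes such that:*

1. *$(1-1/e-\varepsilon)n\le\mathrm{OPT}_N\le\mathrm{OPT}_M\le(1-1/e+\varepsilon)n$;*
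2. *if $\Xi$ is true, then $\mathrm{OPT}_F\ge(1-\varepsilon)n$;*
3. *if $\Xi$ is false, then $\mathrm{OPT}_F\le(1-1/e+\varepsilon)n$.*

**Proof outline.** We first build a coverage problem whose targets are divided into *blocks*. In a block, a policy beats random covering only by extending a long *chain* of earlier random outcomes.

Blocks are grouped into $K$ *boards* of rapidly increasing size. The outcomes on a board are the challenges of an interactive proof for $\Xi$, and the larger boards store that proof's messages. To cheat on a board, the policy must draw its challenges before storing its messages. The periods spent cheating on different boards are then disjoint, so their total benefit is $O(1/K)$.

A PCP forces the chains to describe a valid transcript. The PCP must not itself offer value to a policy that ignores feedback. We therefore nest $L$ *levels* of boards, each checking the earlier ones. Finally, we implement the random outcomes by critical branching processes.

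### 4.1 Hub coverage and three tools

**Definition 1 (Hub coverage).** There is a finite set of targets with a probability measure $\mu$, a set of items and a budget $k$. An item has a list of *links*. Each link has a probability and a set of targets, called its *hub*. When an item is selected, its links *fire* independently and the policy sees which ones did. Items may be selected repeatedly, with fresh randomness. The value is the expected measure of the union of the fired hubs.

The following tools are proved in Appendix B. The first is an interactive proof that remains sound when the prover controls all but a few challenges.

**Lemma 4.** *There is $m=\mathrm{poly}(|\Xi|)$ with the following property. For all $N,s$ with $2^s\ge2N$, there is a polynomial-time notion of validity for transcripts $(M_1,r_1,\dots,M_j,r_j)$, where $j\le N$ and $r_i\in\{0,1\}^s$. Transcripts have at most $4N^2m^2s$ bits, and the empty one is valid. Each prefix $(M_1,r_1,\dots,M_i)$ determines at most $2Nm^2$ "bad" values of $r_i$.*

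*(a) If $\Xi$ is true, messages can be chosen online so that the transcript is valid for all challenges.*

*(b) If $\Xi$ is false, fewer than $m$ challenges of any valid transcript are not bad.*

**Lemma 5.** *Fix $\beta\le1/2$ and $q$, with $1/\beta$ and $q$ integers and $\beta q\ge2$. Given a rooted tree of depth at most $(1-\beta)q$, one can build in polynomial time a uniform probability space with an event of measure $1/q$ for each non-root node, such that:*

*(a) The events along a root-to-leaf path are disjoint. Any $q/\beta$ events at depth one are independent.*

*(b) If $\mathcal A$ has at most $q/\beta$ nodes, and at most $2\beta^2q$ on each such path, then the union of its events has measure at most $1-\exp(-e^{4\beta}|\mathcal A|/q)$.*

**Lemma 6.** *For every $\zeta\in(0,1)$ and $\Lambda\ge1$ there are constants $\eta>0$ and $t,D,d$ as follows. Let a nondeterministic circuit define a nonempty set $\mathcal Y\subseteq(\{0,1\}^w)^J$. In time polynomial in the circuit size and $2^w$, one can build a bipartite multigraph $(U,W)$ of left degree $D$ and right degree $d$.*

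*Each $u\in U$ has parents $j_1(u),\dots,j_t(u)\in[J]$, each uniform when $u$ is uniform. It also has a set of admissible assignments of $O(w)$ bits. An assignment specifies values $y^1,\dots,y^t\in\{0,1\}^w$ and an $O(w)$-bit key for each edge at $u$.*

*(a) For each $y\in\mathcal Y$ there are assignments with $y^i=y_{j_i(u)}$ for all $u,i$, in which all edges at any right vertex have the same key.*

*(b) Let scores $s_j:\{0,1\}^w\to[0,1]$ satisfy $\frac1J\sum_js_j(y_j)\le\eta$ for every $y\in\mathcal Y$. Give each right vertex a list of at most $\Lambda$ keys. Call $u$ lucky if one of its assignments has listed keys on at least $\zeta D$ edges and has $\frac1t\sum_is_{j_i(u)}(y^i)\ge\zeta$. Then at most $\zeta|U|$ vertices are lucky.*

### 4.2 Construction

**Parameters.** Fix a small $\beta$ with $1/\beta$ an integer. Apply Lemma 6 with $\zeta=\beta^3$ and $\Lambda=\beta^{-3}$, and define the constants
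$$
L=\beta^{-2},\qquad K=\lceil2/(\eta\beta^5)\rceil,\qquad g=(1-\beta)\beta^{-3},\qquad q=d\beta^{-3}.
$$
Thus $dg=(1-\beta)q$. Put $N=Km|\Xi|$, $Q=N^6$ and $Z=N^{L+10}$. By padding, $|\Xi|$ is large, and $o(1)$ refers to $|\Xi|\to\infty$.

We define *positions*, their *labels* and *coherent labelings* for each level $\ell=0,\dots,L$. Level $0$ has one position with one label, and its only labeling is coherent. For $\ell\ge1$, apply Lemma 6 to the set of coherent labelings of level $\ell-1$, obtaining $(U,W)$. We omit $\ell$ from the notation where possible.

**Boards and positions.** Board $b\in[K]$ has blocks $W\times[Z]^b$. Let $B_b$ be their number, and let $A_b=dgB_b/N$. The positions are $U\times[Z]^K$.

For each board $b$ and each edge $(u,v)$, position $(u,z)$ has a *port* into block $(v,z_1,\dots,z_b)$. The port's *writer* is the rank in $[d]$ of that edge at $v$.

**Chains.** Identify the blocks of board $b$ with distinct elements of a field $\mathbb F_b$ of size at most $2B_b$. A *write* is a tuple $(i,f,a,c)$ consisting of a round $i\in[N]$, a writer $f\in[d]$, a datum $a\in\mathbb F_b$ and a coin $c\in[Q]$. A *chain* is a sequence of writes with strictly increasing rounds in which each writer appears at most $g$ times.

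**Records.** Each board runs its own copy of Lemma 4, with $s=B_b\lceil\log_2(Q+1)\rceil$. Given transcripts for all boards, concatenate the prefixes $(M_1,r_1,\dots,M_i)$ of boards $1,\dots,b-1$ in a fixed-length binary format. Let $C_{b,i}$ be the polynomial over $\mathbb F_b$ with these bits as coefficients. For $b=1$ it is zero. Otherwise its degree is below $N^6B_{b-1}\le B_b/N^4$.

A *record* of length $j\le N$ consists of a valid $j$-round transcript for each board and a chain with rounds at most $j$ for each block. For all $b$ and $i\le j$ we require:

- the $i$-th challenge of board $b$ lists the coins of its round-$i$ writes by block, with $0$ for no write;
- a round-$i$ write in block $x$ of board $b$ has datum $C_{b,i}(x)$;
- board $b$ has at most $2A_b$ writes in round $i$.

**Labels.** A label of $(u,z)$ consists of a chain and a datum for each port, together with an admissible assignment of $u$ whose values are labels of its parents. Each port inherits the key of its edge. Unfolding a label gives $t^{\ell-\ell'}$ labeled *ancestors* at level $\ell'\le\ell$, counted with multiplicity and including the position itself.

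A labeling of level $\ell$ is *coherent* if, for each $1\le\ell'\le\ell$, there is one level-$\ell'$ record such that every port of every level-$\ell'$ ancestor carries that record's chain for its block. This is an NP property. Coherent labelings exist by induction, using empty records and Lemma 6(a).

**Targets.** An *epoch* of level $\ell$ is an element of $[N]^{\ell-1}$. Each epoch has its own copy of the level's blocks. Each pair $(\ell,b)$ receives measure $1/(LK)$, divided equally among all its block copies.

In each block copy, apply Lemma 5 to the tree of pairs (key, nonempty chain). The parent of a pair is obtained by deleting its last write, and chains of length one are children of the root. The resulting events are the hubs.

**Items.** An item is a time $\tau\in[N]^L$ together with a labeled position of level $L$. Every port of each of its ancestors is a *probe* of the item.

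Consider a level-$\ell$ probe with key $\kappa$, chain $\chi$, writer $f$ and datum $a$. It acts on its block in epoch $(\tau_1,\dots,\tau_{\ell-1})$. For each $c\in[Q]$ it has a link to the hub
$$
\bigl(\kappa,\ \chi\text{ followed by }(\tau_\ell,f,a,c)\bigr).
$$
If the extended sequence is not a chain, the hub is empty.

A *sweep* selects one item for each time and each level-$L$ position. The budget $k$ is the size of a sweep. By regularity, a sweep probes every triple (block copy, writer, round) of $(\ell,b)$ the same number $\nu_{\ell,b}\ge1$ of times. Links on $(\ell,b)$ have probability $g/(NQ\nu_{\ell,b})$.

There are constantly many levels. Labels therefore have $O(\log|\Xi|)$ bits, and the construction takes polynomial time.

Give each firing a *weight* equal to the measure of its block divided by $q$. All items have equally many probes on $(\ell,b)$, and a sweep fires $dg$ links per block in expectation. Therefore
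$$
\text{every item has expected fired weight }\frac{1-\beta}{LKk}\text{ on each pair }(\ell,b).\tag{1}
$$

### 4.3 Analysis

Lemmas 7 and 8 are proved in Appendix C, and Lemma 9 in Appendix D.

**Lemma 7.** *The best non-adaptive value lies between $1-1/e-2\beta-o(1)$ and $1-1/e+o(1)$. If $\Xi$ is true, some adaptive policy has value at least $1-2\beta-o(1)$.*

**Lemma 8.** *If $\Xi$ is false, every adaptive policy has value at most $1-1/e+7\beta+o(1)$.*

We cannot represent a hub by a node of the influence graph, since seeding that node would be far better than selecting an item. The next lemma overcomes this obstacle.

**Lemma 9.** *Let $v_N$ and $v_A$ be the best non-adaptive and adaptive values of the instance above. One can build in polynomial time an acyclic IC instance in which $\mathrm{OPT}_N/n$ and $\mathrm{OPT}_M/n$ are within $3\beta+o(1)$ of $v_N$, and $\mathrm{OPT}_F/n$ is within $3\beta+o(1)$ of $v_A$.*

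*Proof of Theorem 2.* Combine Lemmas 7–9 with $\beta\le\min(\varepsilon,1)/11$. ∎

**Corollary 1.** *Fix $\alpha\in(1-1/e,1)$. Under the IC model:*

*(a) $\mathrm{Gap}_F(\alpha)$ is PSPACE-complete. No $\mathrm{Gap}_M(\alpha')$ with constant $\alpha'<1$ is PSPACE-hard unless $\mathrm{PSPACE}=\Sigma_{\log}$.*

*(b) If every instance has a full-adoption policy of spread at least $\alpha\,\mathrm{OPT}_F$ given by a polynomial-size circuit, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Backward induction computes $\mathrm{OPT}_F$ in polynomial space, so (a) follows from Theorems 1 and 2. For (b), choose $\varepsilon$ with $\alpha(1-\varepsilon)>1-1/e+\varepsilon$. Merlin sends a policy for the instance of Theorem 2, and Arthur estimates its spread by simulation. ∎

## 5 Conclusion and Future Work

Under full adoption, any constant improvement on the greedy ratio is PSPACE-hard. Under myopic feedback, logarithmically many alternations give a nearly optimal policy.

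Several questions remain. The first is whether constantly many alternations suffice for myopic feedback. The second is what happens for intermediate observation depths and for undirected graphs, since our hard instances are directed and have polynomial depth. Our results also leave open the exact myopic adaptivity gap and the best polynomial-time myopic ratio.

## Appendix

### A Missing Proofs of Section 3

We repeatedly use the fact that a reached node has a live path whose only seed is its first node.

*Proof of Lemma 1.* Choose a uniform $k$-subset $I$ of the $k'$ steps, and simulate the given policy. On steps in $I$, seed the requested node. On the other steps, draw its feedback privately from the prior.

The simulated history has the original law. This history and the states of the edges leaving unrequested nodes are jointly independent of $I$. For each node reached in the simulated realization, fix a live path whose only requested node is its first. With probability $k/k'$ that node is really seeded, and then the path is really live. ∎

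*Proof of Lemma 2.* Generate an imaginary history $\psi'\sim P'$ symbol by symbol, and really select its seeds $S$. Suppose the next symbol is an edge with prior probability $p$ and conditional probability $p'$ under $P'$. Draw its imaginary state from its observed real state by the monotone coupling of the two Bernoulli laws.

Call the edge *boosted* if $p'>(1+\delta)p$. In that case $y=1-p/p'\ge\delta/2$, and the divergence of the two Bernoulli laws is at least
$$
p'\ln(p'/p)-p'+p=p'\bigl(-\ln(1-y)-y\bigr)\ge p'\delta^2/8 .
$$
Let $X$ be the set of heads of boosted edges that are live in $\psi'$. The chain rule gives $\mathbb E|X|\le8\,\mathrm{KL}(P'\|P)/\delta^2$.

At the end, also seed $X$ if $|X|\le\delta k$. This policy has budget at most $(1+\delta)k$. Let $s$ be its spread.

Condition on $\psi'$. Edges leaving $V\setminus S$ have their prior law, independently of the real edges leaving $S$. An unboosted edge that is live in $\psi'$ is really live with probability $\min(1,p/p')\ge1/(1+\delta)$. Here we use that later symbols depend on its real state only through its imaginary state.

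Complete $\psi'$ with the real edges leaving $V\setminus S$. A reached node outside $S$ has a path that starts with an imaginary live edge and continues along real live edges leaving $V\setminus S$. If the first edge is unboosted, the node is really reached with probability at least $1/(1+\delta)$. Otherwise it is reachable from $X$. Thus
$$
\mathbb E_{P'}F\le(1+\delta)s+\mathbb E\bigl[\sigma(X)\mathbf 1\{|X|>\delta k\}\bigr].
$$
When $|X|>\delta k$, subadditivity gives
$$
\sigma(X)\le\lceil|X|/k\rceil\,\mathrm{OPT}_N\le\frac{2|X|}{\delta k}\,\mathrm{OPT}_M .
$$
Substitute the bound on $\mathbb E|X|$ and apply Lemma 1. ∎

*Proof of Lemma 3.* The update gives
$$
\ln\frac{\pi_{t+1}(u\mid\psi)}{\pi_t(u\mid\psi)}\ge\ln Z^{\pi_t}(\psi,u)-\ln Z^{\pi_t}(\psi)-2\xi .
$$
By Jensen's inequality, $\ln Z^{\pi_t}(\psi,u)$ is at least the expectation of $\ln Z^{\pi_t}$ at the next history. Sum along a run of $\pi^*$, in which $u_i$ is selected at history $\psi_i$:
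$$
\mathbb E_{\pi^*}\sum_{i=1}^k\ln\frac{\pi_{t+1}(u_i\mid\psi_i)}{\pi_t(u_i\mid\psi_i)}\ge\mathbb E_{\pi^*}\ln R-\ln Z^{\pi_t}(\emptyset)-2k\xi .
$$
Summed over $t<T$, the left side telescopes to at most $k\ln n$. ∎

### B Missing Proofs of Section 4.1

*Proof of Lemma 4.* Shen's arithmetization [25] gives polynomials $h_0,\dots,h_m$ over $\mathbb F_2$ with these properties:

- $h_0$ can be evaluated efficiently, and $h_m$ is the constant truth value of $\Xi$;
- $h_l(x)$ is efficiently computable from $x$ and the values of $h_{l-1}$ at two points, obtained by setting one specified coordinate of $x$ to $0$ and to $1$.

By padding the sequence, we may assume that all total degrees are at most $m$. We work over $\mathbb F_{2^s}$.

Maintain claims of the form $h_l(x)=a$, starting with $h_m(0)=1$. Claims are never deleted. In each round, for each $l\ge1$ that has claims, let $\gamma_l$ be the canonical curve of degree below $2N$ through the two points of each claim about $h_l$.

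The message contains a polynomial $P_l$ of degree at most $2Nm$, alleged to equal $h_{l-1}\circ\gamma_l$. After the challenge $r$, add the claims $h_{l-1}(\gamma_l(r))=P_l(r)$. A transcript is valid if, in every round, the values of $P_l$ at the interpolation points yield the claims about $h_l$, and all claims about $h_0$ are true. Truthful messages prove (a).

The bad challenges are the roots of the nonzero polynomials $P_l-h_{l-1}\circ\gamma_l$. Suppose $\Xi$ is false, and let $l$ be the least index with a false claim. Validity implies $l\ge1$ and $P_l\ne h_{l-1}\circ\gamma_l$. A challenge that is not bad therefore creates a false claim at index $l-1$. This can happen at most $m-1$ times. ∎

*Proof of Lemma 5.* Mark each node of depth $r$ with probability $p_r=1/(q-r+1)$. Use independent families for different depths, each $(q/\beta)$-wise independent. Such a space has polynomial size: factor $q-r+1$ into primes, and use random polynomials of constant degree over fields of those characteristics.

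The event of a node is that it is the first marked node on its path from the root. This gives (a).

In (b), at most $q/\beta$ marks per depth matter, so we may treat all marks as independent. Put $\rho=(1-1/(\beta q))^{-1}$, and note that $p_{r+1}=p_r/(1-p_r)\le\rho p_r$.

For a node $v$ of depth $r$, let $a_v$ count the nodes of $\mathcal A$ in its subtree. Let $h_v$ be the largest number of them on a downward path from $v$. Let $u_v$ be the probability that none of their events occurs, given that no node above $v$ is marked. We claim that
$$
u_v\ge\exp(-\rho^{h_v}a_vp_r).
$$
Use induction from the leaves, with products taken over the children of $v$. If $v\notin\mathcal A$, convexity gives
$$
u_v=p_r+(1-p_r)\prod u_{v'}\ge\exp\bigl(-(1-p_r)\rho^{h_v}a_vp_{r+1}\bigr),
$$
which is the claim. If $v\in\mathcal A$, then $1-p_r\ge e^{-p_{r+1}}$, so
$$
u_v=(1-p_r)\prod u_{v'}\ge\exp\bigl(-\rho^{h_v-1}a_vp_{r+1}\bigr),
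$$
which implies it. Multiply over the children of the root and use $\rho^{2\beta^2q}\le e^{4\beta}$. ∎

*Proof of Lemma 6.* We use three known results.

- **Assignment testers** [4, 10]. Given a circuit defining a nonempty set $\mathcal X$ of strings, one can construct in polynomial time constraints of constant arity on a string $x$ and auxiliary bits $z$. For $x\in\mathcal X$, some $z$ satisfies all of them. Every $(x,z)$ violates at least a $c_1\operatorname{dist}(x,\mathcal X)$ fraction, where distance is relative and $c_1>0$ is absolute. This extends to nondeterministic circuits by repeating $x$ until it is longer than the witness.
- **Expanders** (see [10, 21]). There are constants $d_0,c_2>0$ such that, on a set of any size, one can construct $d_0$ permutations in polynomial time with the following property. Every subset $S$ of at most half the elements separates at least $c_2|S|$ of the pairs $(i,\pi(i))$.
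- **Parallel repetition** ([23]; [13, Corollary 1.2]). If a projection game has value at most $1-\gamma$, its $r$-fold repetition has value at most $(1-\gamma^2/16)^r$.

*Base graph.* Introduce variables $Y_j\in\{0,1\}^w$, and bits $x_{j,a}$ intended to equal $\langle Y_j,a\rangle$ over $\mathbb F_2$. Apply the tester to the set of these Hadamard encodings of members of $\mathcal Y$.

A *row* is a triple $(j,a,\text{constraint})$ and has parent $j$. It has a fixed number of slots, holding $Y_j$, $x_{j,a}$ and the constraint's variables. An assignment to the slots is admissible if it satisfies the constraint and $x_{j,a}=\langle Y_j,a\rangle$. Its value is the content of the $Y_j$ slot.

Put an expander on the slots of each variable. Each pair (slot, permutation) is a right vertex, joined to the rows of that slot and of its image. The key of an edge is the content of its slot. This graph is biregular with constant degrees.

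Suppose row assignments and right-vertex keys disagree on a $\gamma$ fraction of the edges. By expansion, all but an $O(\gamma)$ fraction of rows agree with the plurality assignment $(Y,x,z)$. Hence $x$ is $O(\gamma)$-close both to the encoding of $Y$ and to the encoding of some $y\in\mathcal Y$. The Hadamard code has distance $1/2$, so $Y_j=y_j$ for all but an $O(\gamma)$ fraction of $j$. Under the hypothesis of (b), therefore,
$$
\text{the average score of the rows is at most }\eta+c_3\gamma,\tag{2}
$$
for an absolute constant $c_3\ge1$.

*Repetition.* Set $\eta=\zeta/8$ and $\gamma=\zeta/(16c_3)$. Let $\mathcal G$ be the $t_0$-fold product of the key-agreement game, with the added requirement that the left answer have average score at least $\zeta/2$. This is a projection game.

Its value is at most $1-\gamma$, for every $t_0$. Otherwise, embed the base game in a random coordinate and fill the other coordinates using shared randomness. The expected disagreement is at most $\gamma$, and the expected score is at least $\zeta/4$. This contradicts (2).

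Choose $r$ with $(1-\gamma^2/16)^r<\zeta^2/(2\Lambda)$. Then choose $t_0$ with $re^{-t_0\zeta^2/2}\le1/2$. Let $(U,W)$ be the product of $t=rt_0$ base graphs. Part (a) is immediate.

Suppose (b) fails. Give lucky vertices their witnessing assignments, and give each right vertex a random listed key. For some outcome, at least a $\zeta^2/\Lambda$ fraction of edges have agreeing keys and average score at least $\zeta$.

Partition the coordinates randomly into $r$ groups of size $t_0$. By Hoeffding's inequality for sampling without replacement, each such edge has average score at least $\zeta/2$ in all groups with probability at least $1/2$. Some fixed partition therefore wins the $r$-fold repetition of $\mathcal G$ with probability at least $\zeta^2/(2\Lambda)$, a contradiction. ∎

### C Missing Proofs of Section 4.3, Hub Coverage

*Proof of Lemma 7.* Fix $k$ items. For a target, let $y$ be the sum of the probabilities of their links whose hubs contain it. All link probabilities are $o(1)$, so the target is missed with probability at least $e^{-(1+o(1))y}$. By (1), the average of $y$ is at most one. Jensen's inequality gives the non-adaptive upper bound.

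For the lower bound, use a sweep with empty chains. The number $X$ of firings in a block is a sum of independent Bernoulli variables with total mean $dg$. Their coins are distinct with probability $1-o(1)$. By Lemma 5(a), the expected uncovered fraction is at most
$$
\mathbb E(1-1/q)^{\min(X,\,q/\beta)}+o(1)\le e^{\beta-1}+e^{-1/\beta}+o(1)\le 1/e+2\beta+o(1).
$$

Now let $\Xi$ be true. The policy performs a sweep in lexicographic order of time. Thus one round of level $\ell-1$ is one epoch of level $\ell$.

- At the start of a level-$\ell$ epoch, it opens an empty record. It applies Lemma 6(a) to the current coherent labeling of level $\ell-1$. This fixes one key per block for the epoch.
- At the start of a round, it computes the truthful messages and then the polynomials $C_{b,i}$. Each port receives its block's current chain and prescribed datum. This labeling is coherent.
- At the end of the round, it appends to each block the write of one firing with a nonempty hub, if there is one, up to the limit of $2A_b$ writes per board. These writes determine the challenges.

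The record stays valid by Lemma 4(a). The hubs along each final chain have all fired and are disjoint. A block has $dg$ firings in expectation, and a firing is omitted for one of three reasons.

1. It shares its block and round with another firing. The expected number is at most $(dg)^2/N$ per block.
2. Its writer already appears $g$ times. A writer's firing count has mean $g$ and variance at most $g$. The expected loss is thus at most $d\sqrt g\le\beta dg$ per block.
3. The board's limit is reached. A round's firing count has mean $A_b$ and variance at most $A_b$. The average loss is at most $N\sqrt{A_b}/B_b=o(1)$ per block.

The value is therefore at least $(1-\beta)^2-o(1)$. ∎

*Proof of Lemma 8.* We may assume that the policy selects exactly $k$ items. It may select them in any order.

**Kept firings.** We classify firings as they occur. Fix a level, an epoch and a round $i$. A polynomial of degree below $B_b/N^4$ is *listed* for board $b$ if it agrees with at least $A_b/K$ distinct pairs (block, datum) from the round-$i$ firings kept so far on that board.

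A coin for block $x$ of board $b$ is *predicted* if the following holds. For some $b'>b$, a polynomial listed for $b'$ encodes a prefix for board $b$, and a bad challenge of that prefix has this coin at $x$.

A firing is *spoiled* if any of these conditions holds:

- the same selection fires another link;
- its coin occurs in the chain of a previously kept hub of its block;
- its coin was predicted before the selection.

It is *kept* if it is unspoiled, has a nonempty hub, and is among the first $q/\beta$ firings of its block.

There are at most $qB_b/\beta$ kept pairs on a board. Two polynomials share at most $B_b/N^4$ pairs. So $N^2$ listed polynomials would cover at least
$$
N^2A_b/K-B_b/2=(Ndg/K-1/2)B_b
$$
pairs, which is impossible for large $N$. Each probe therefore has at most $2KN^3m^2=O(N^5)$ predicted coins, out of $Q=N^6$. An item has $O(1)$ probes, each with at most $g/N$ expected firings. By (1),
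$$
\text{the expected weight of spoiled firings is }O(1/N).\tag{3}
$$
The first two conditions also ensure that if one kept hub lies above another in the tree, then it was kept strictly earlier.

**Records match few firings.** Fix a level $\ell$ and an epoch. A write in a record's chain for $x$ is *matched* if it is the last write of some kept hub in $x$. At the end of the run, define
$$
\mathcal M=\max_{\text{records}}\ \frac1K\sum_b\frac{\text{number of matched writes on board }b}{qB_b}.
$$

**Claim 1.** *The average of $\mathbb E\mathcal M$ over the epochs of a level is at most $2/K+o(1)$.*

*Proof.* Number the selections belonging to this epoch and round $i$ as $1,\dots,n_i$. Put $\bar n=k/N^\ell$. Their firing counts on board $b$ form the start of an i.i.d. sequence with mean $A_b/\bar n$ and variance at most that mean. Let $E_{b,i}$ be the largest absolute deviation of its first $k$ partial sums from their means. Doob's inequality gives
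$$
\mathbb EE_{b,i}\le2\sqrt{N^\ell A_b}=o(A_b).
$$

Fix any record. Give each matched write the index of the first selection that matches it. Call board $b$ *active* in round $i$ if its challenge is bad and it has more than $A_b/K$ matched writes of that round. Let $T_b$ be the index at which its first $A_b/K$ matches are complete. After that selection, the record's polynomial $C_{b,i}$ is listed.

If $b<b'$ are active, every round-$i$ match on $b$ has index at most $T_{b'}$. Otherwise its coin would have been predicted. So the remaining matches on $b$ lie in $(T_b,T_{b'}]$, where $b'$ is the next active board. For the last active board they lie in $(T_b,n_i]$.

These intervals are disjoint. Summing the number of round-$i$ matches divided by $A_b$ over all boards with a bad challenge therefore gives at most
$$
1+\frac{n_i}{\bar n}+\sum_b\frac{2E_{b,i}}{A_b}.
$$
By Lemma 4(b), each board has fewer than $m$ other rounds, and each has at most $2A_b$ writes. Since $qB_b\ge NA_b$, we obtain a bound that does not depend on the record:
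$$
\mathcal M\le\frac1K+\frac{\sum_in_i}{KN\bar n}+\frac{2m}N+\frac2{KN}\sum_{b,i}\frac{E_{b,i}}{A_b}.
$$
The average of $\sum_in_i$ over epochs is $N\bar n$, which proves the claim. ∎

**Exceptional blocks.** A port with key $\kappa$ and chain $\chi$ is *deep* at a given moment if at least $\beta^2q$ of the hubs $(\kappa,\text{prefix of }\chi)$ have been kept. Once deep, it stays deep.

Fix a level-$\ell$ epoch, which determines the epochs of all earlier levels. Score a labeled position of level $\ell-1$ as follows. For each $1\le\ell'<\ell$, take the fraction of ports of its level-$\ell'$ ancestors that are deep at the end. The score is the largest of these fractions. It is zero if $\ell=1$, and strings that are not labels also score zero.

In a coherent labeling, the level-$\ell'$ ports carry the chains of one record. They are spread uniformly over boards, and over blocks within a board. The block of a deep port has at least $\beta^2q$ matched writes. Hence the average score is at most $\beta^{-2}\sum_{\ell'<\ell}\mathcal M_{\ell'}$.

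Call the epoch *regular* if this bound is at most $\eta$. By Claim 1 and Markov's inequality, the expected fraction of irregular epochs is at most $2L/(K\eta\beta^2)+o(1)\le\beta+o(1)$.

Give each block the list of keys that have at least $\beta^2q$ kept hubs at the end. There are at most $\Lambda$ such keys. For each $b$ and $z\in[Z]^b$, the blocks $(v,z)$ form a copy of $W$. In a regular epoch, Lemma 6(b) shows that at most a $\beta^3$ fraction of left vertices are lucky for that copy. Call a writer of a block lucky if the left end of its edge is lucky.

A block is *exceptional* if its epoch is irregular, if it has more than $\beta^2d$ lucky writers, or if it has more than $q/\beta$ firings. By Markov's inequality, biregularity and (1),
$$
\text{the expected measure of exceptional blocks is at most }3\beta+o(1).\tag{4}
$$

**Minor probes.** Consider an item at the moment of selection. For an ancestor $\alpha$, let $\rho_b(\alpha)$ be the deep fraction of its ports on board $b$, and let $\rho(\alpha)$ be the average over $b$. Let $s(\alpha)$ be the maximum, over earlier levels, of the average of $\rho$ on the ancestors of $\alpha$ at that level. At level one put $s(\alpha)=0$.

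A deep probe of $\alpha$ on board $b$ is *minor* if $\rho_b(\alpha)<\zeta$ or $s(\alpha)<\zeta$. Every other deep probe has a lucky writer, as witnessed by the label of $\alpha$.

The first condition accounts for at most a $\zeta$ share of the item's expected fired weight. For the second, follow uniformly random parents $\alpha_L,\dots,\alpha_1$, and put $Y_\ell=\rho(\alpha_\ell)\mathbf 1\{s(\alpha_\ell)<\zeta\}$. For $\ell'<\ell$, conditioning on $\alpha_\ell$ gives $\mathbb E[Y_\ell Y_{\ell'}]\le\zeta$. By (1) and Cauchy–Schwarz, the share is
$$
\mathbb E\,\frac1L\sum_\ell Y_\ell\le\sqrt{1/L+\zeta}\le\sqrt2\,\beta .
$$
Whether a probe is minor is determined before it fires. Thus
$$
\text{the expected weight fired by minor probes is at most }2\beta.\tag{5}
$$

**The remaining hubs.** In a block that is not exceptional, let $\mathcal A$ be the kept hubs not fired by minor probes. Consider one root-to-leaf path.

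At most $\beta^2dg\le\beta^2q$ of its hubs have lucky writers. At most $\beta^2q$ of its hubs in $\mathcal A$ came from probes that were not deep. Indeed, all kept hubs above the lowest such hub were kept before it fired.

Lemma 5(b) applies. If the block has $X$ firings, $\mathcal A$ covers at most a $1-\exp(-e^{4\beta}X/q)$ fraction of it. By (1), the weighted mean of $\mathbb EX/q$ over all blocks is at most one. Jensen's inequality and (3)–(5) bound the value by
$$
1-\exp(-e^{4\beta})+5\beta+o(1)\le1-1/e+7\beta+o(1).\qquad∎
$$

### D Missing Proof of Section 4.3, From Hubs to Cascades

*Proof of Lemma 9.* Create $k$ source nodes for each item. Represent the targets by $n_0$ sink nodes, with multiplicities proportional to $\mu$. The measures have a common denominator of polynomial size.

For each source and each of its links, of probability $p$, build a private gadget. Let $T=\lfloor1/p\rfloor$.

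- The gadget has a relay, an entry node forming layer $0$, and layers $1,\dots,T$ of $T^4$ nodes each.
- Consecutive layers are joined by all possible edges, each of probability $T^{-4}$.
- Each node of layer $T$ has an edge of probability $\beta^{-2}/T$ to every sink of the hub.
- The source has a sure edge to the relay. The relay has an edge to the entry of probability $p/s_T$, where $s_T$ is the probability that the entry reaches layer $T$.

The number $s_T$ is computed exactly in polynomial time from the Markov chain of layer counts. The number of non-sinks does not depend on $n_0$. Choose a polynomial $n_0$ so that this number, and hence $k$, is $o(n_0)$.

**The gadget.** For a branching process $(X_j)$ with $X_0=1$ and Poisson$(1)$ offspring, the theorems of Kolmogorov and Yaglom [2] state that $T\Pr[X_T>0]\to2$. They also state that $X_T/T$, conditioned on being positive, converges to an exponential law of mean $1/2$.

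The number of live edges from a gadget node to the next layer is within total variation $T^{-4}$ of Poisson$(1)$. Two nodes of a layer share a live out-neighbor there with probability at most $T^{-4}$. Since $\mathbb EX_j^2=1+j$, the layer counts can be coupled to equal $(X_j)_{j\le T}$ except with probability $O(T^{-2})$.

Both limit statements therefore hold for the gadget. In particular, $p/s_T\le1$ for large $T$. Say that the link *fires* when the relay reaches layer $T$, which has probability exactly $p$. We obtain two facts.

(i) Given that the link fires, each sink of its hub is missed with probability at most $2\beta+e^{-1/\beta}+o(1)\le3\beta+o(1)$. The first term bounds the chance of reaching fewer than $\beta T$ nodes in layer $T$.

(ii) A gadget node reaches at most one node of layer $T$ in expectation. It therefore reaches at most $2\beta^{-2}p\,\mu(\text{hub})\,n_0$ sinks in expectation. Each probe has $Q$ links of equal probability and weight, so (1) gives $p\,\mu(\text{hub})\le1/(kQ)$. The expected number of sinks is thus $o(n_0/k)$.

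**Lower bounds.** Run a hub policy in $G$, using a fresh source for each selection. Full-adoption feedback shows which links fire, and a non-adaptive hub policy needs no feedback. By (i), $\mathrm{OPT}_F/n\ge v_A-3\beta-o(1)$ and $\mathrm{OPT}_N/n\ge v_N-3\beta-o(1)$.

**Upper bound for full adoption.** Given the history, edges leaving inactive nodes have their prior law. A newly activated sink is reached only through previously inactive nodes. By (ii), seeds other than sources contribute $o(n_0)$ sinks in total.

When a source is selected, privately redraw the outgoing edges of the already active nodes in its gadgets. Define its firings using these redrawn edges together with the other, real edges. Given the past, these firings are independent and have the prescribed probabilities. Every newly activated sink lies in a fired hub.

A hub policy can simulate this process by sampling everything else privately, conditional on the firings it observes. Hence $\mathrm{OPT}_F/n\le v_A+o(1)$.

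**Upper bound for myopic feedback.** For each reached sink, take a live path whose only seed is its first node. If that seed is not a source, all edges of the path were unobserved when it was selected. By (ii), such paths account for $o(n_0)$ sinks in expectation.

If the seed is a source, the first edge is sure and the other edges are never observed. Conditional on the final history, these paths reach no more sinks in expectation than the same sources would reach if selected non-adaptively. Hence $\mathrm{OPT}_M/n\le v_N+o(1)$. ∎
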